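# A Short Primal Proof of Convergence for Bounds on Stochastic Programs with Expected Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn proved that certain upper and lower bounds on a convex multistage stochastic program with expected value constraints converge to its optimal value. His theorem assumes continuous cost and constraint functions, compact state spaces, strict feasibility, and uniformly convergent discretizations that are compatible with the original information structure. This article proves the theorem in full from one short lemma and the convexity of a function of one real variable. No duality theory is used, and no optimization problem needs to be solvable. Under the same assumptions, the argument gives an explicit error bound for all sufficiently fine discretizations, and this bound is attained in an example. We also show that strict feasibility can be dropped for the lower bounds, but not for the upper bounds.

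**Key words.** stochastic programming, bounds, expected value constraints, strict feasibility, error estimates

## 1 Introduction

A multistage stochastic program (MSP) with continuously distributed data is usually solved after its data process has been replaced by a scenario tree. Bounding schemes choose two trees whose optimal values enclose the true one; see [3, 6, 8] and the survey [9]. One then needs to know that the enclosure shrinks to a point as the trees are refined.

Convergence has been studied for bounding schemes [2, 3, 8], by means of epi-convergence [10], and through quantitative stability estimates [4, 12, 15]. Kuhn [7, Theorem 6.6] settled the question for convex MSPs that constrain conditional expectations and may lack relatively complete recourse.¹ His proof compares the upper with the lower approximate problem. It rests on a Lagrangian reformulation, on the bounding theorem of [6], and on five lemmas. These lemmas link the two trees by conditional independence, establish strict feasibility and strong duality for the approximate problems, and bound their multipliers uniformly.

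The present article compares each approximate problem directly with the original one. Conditional expectation carries any policy from one problem to the other, in either direction, at the price of a small increase in cost and a small uniform violation of the constraints. The approximate optimal value is therefore trapped, up to a small error, between the optimal values of a slightly relaxed and a slightly tightened *original* problem. These are two values of one convex function of a real variable, and strict feasibility makes this function finite near zero. Convergence follows at once. The proof needs no multipliers and none of the results of [6, 7].

The individual ingredients are known. Conditional expectations of policies were used by Wright [14] and Kuhn [6]. Together with Jensen's inequality, they underlie the stability theorem of Pflug and Pichler [12] for decisions in a fixed convex set; see also [1]. The closest precedent for our lemma is the proof of [7, Lemma 6.3], which carries one strictly feasible policy to the approximate problems by testing the constraints against nonnegative adapted variables. Absorbing a constraint violation by means of a strictly feasible point is classical [13]. Pfeiffer, Tan, and Zhou [11] use Lipschitz dependence on the constraint level in their approximation of control problems with finitely many expectation constraints. Our contribution is the observation that the transfer works for every policy, at every constraint level, and in both directions, and that this makes the rest of the original proof unnecessary.

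Sections 2 and 3 state the assumptions, and Section 4 contains the entire convergence proof. Section 5 derives some further consequences. An example in Section 6 shows the limits of the results, and Section 7 concludes.

¹ Statement numbers and the description of the proof in [7] refer to the preprint of 18 September 2006.

## 2 Problem Formulation

We adopt the setting of [7]. All random objects live on a probability space $(\Omega,\Sigma,P)$ and are printed in boldface. Relations between them hold almost surely, and vector inequalities are read componentwise.

A *data process* $\boldsymbol\zeta=(\boldsymbol\eta,\boldsymbol\xi)$ has stages $t=1,\dots,T$ and takes values in a fixed compact convex set $Z=\Theta\times\Xi$ of finite dimension. It generates the filtration $\mathbb F=\{\mathcal F^t\}_{t=1}^T$, where $\mathcal F^t:=\sigma(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_t)$, and we put $\mathcal F:=\mathcal F^T$. The set $X(\mathbb F)$ of *policies* consists of the $\mathbb F$-adapted processes with values in $X=\times_{t=1}^TX_t$.

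Given $c:X\times\Theta\to\mathbb R$ and $f_t:X\times\Xi\to\mathbb R^{m_t}$, consider for each real number $r$ the problem

$$
\begin{aligned}
\underset{\boldsymbol x\in X(\mathbb F)}{\text{minimize}}\quad&\mathrm E\big(c(\boldsymbol x,\boldsymbol\eta)\big)\\
\text{s.t.}\quad&\mathrm E\big(f_t(\boldsymbol x,\boldsymbol\xi)\,|\,\mathcal F^t\big)\le r\qquad\forall t=1,\dots,T.
\end{aligned}
\tag{$\mathcal P(r)$}
$$

Write $\varphi(r):=\inf\mathcal P(r)$, with $\inf\emptyset=+\infty$. The problem of interest is $\mathcal P:=\mathcal P(0)$. The regularity conditions of [7] are the following.

- **(C1)** $c$ is continuous, convex in $x$, and concave in $\eta$.
- **(C2)** Each $f_t$ is continuous and jointly convex in $(x,\xi)$.
- **(C3)** Each $X_t\subset\mathbb R^{n_t}$ is compact and convex.
- **(C4)** For some $\varepsilon>0$, problem $\mathcal P(-\varepsilon)$ has a feasible policy $\boldsymbol x_{\mathrm s}$.

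We will use the conditional Jensen inequality in its standard form with a parameter. Let $\boldsymbol v$ take values in a compact convex set, and let $\boldsymbol w$ be measurable with respect to a $\sigma$-algebra $\mathcal G\subset\Sigma$ and take values in a compact set. If $h$ is continuous on the product of these sets and convex in its first argument, then

$$
h\big(\mathrm E(\boldsymbol v|\mathcal G),\boldsymbol w\big)\le\mathrm E\big(h(\boldsymbol v,\boldsymbol w)\,|\,\mathcal G\big).\tag{2.1}
$$

This is the ordinary Jensen inequality for a regular conditional distribution of $\boldsymbol v$ given $\mathcal G$; see [5, Theorems 6.3 and 6.4].

## 3 Discretization

Let $\boldsymbol\zeta'=(\boldsymbol\eta',\boldsymbol\xi')$ be a second data process. Its filtration, optimization problems, and value function are marked by a prime. Other superscripts and subscripts are used in the same way. Denote by $Y(\mathbb F)$ the set of nonnegative integrable $\mathbb F$-adapted processes with values in $\times_{t=1}^T\mathbb R^{m_t}$.

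**Definition 3.1.** The processes $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ are *compatible* if, for suitable versions of the conditional expectations,

$$
\mathrm E(\boldsymbol x|\mathcal F')\in X(\mathbb F')\quad\text{for all }\boldsymbol x\in X(\mathbb F),\tag{3.1a}
$$

$$
\mathrm E(\boldsymbol y|\mathcal F)\in Y(\mathbb F)\quad\text{for all }\boldsymbol y\in Y(\mathbb F'),\tag{3.1b}
$$

and if the same holds with the two processes interchanged. We write $\boldsymbol\zeta'\preceq\boldsymbol\zeta$ if, in addition,

$$
\mathrm E(\boldsymbol\xi|\mathcal F')=\boldsymbol\xi'\qquad\text{and}\qquad\mathrm E(\boldsymbol\eta'|\mathcal F)=\boldsymbol\eta.\tag{3.2}
$$

This definition only abbreviates Kuhn's hypotheses. His conditions [7, (4.2a)–(4.2f)] say exactly that $\boldsymbol\zeta\preceq\boldsymbol\zeta^u$, and [7, (4.3a)–(4.3f)] say exactly that $\boldsymbol\zeta^l\preceq\boldsymbol\zeta$. In both lists, items a, b, e, f express compatibility, while items c, d are (3.2). His convergence theorem thus concerns sequences of data processes with

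$$
\boldsymbol\zeta^l_J\preceq\boldsymbol\zeta\preceq\boldsymbol\zeta^u_J\quad\forall J\in\mathbb N,\qquad
\|\boldsymbol\zeta^l_J-\boldsymbol\zeta\|_\infty\to0,\qquad\|\boldsymbol\zeta^u_J-\boldsymbol\zeta\|_\infty\to0.\tag{3.3}
$$

He further assumes that the approximations are finitely supported and conditionally independent given $\boldsymbol\zeta$. He also takes $\boldsymbol\zeta$ to be a linear image of a serially independent process, which allows such sequences to be constructed [6]. We need none of these further assumptions.

The discrepancy between $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ will be measured by

$$
\alpha:=\Big\|\max_{x\in X}|c(x,\boldsymbol\eta)-c(x,\boldsymbol\eta')|\Big\|_\infty,\qquad
\beta:=\max_{t,i}\Big\|\max_{x\in X}|f_{t,i}(x,\boldsymbol\xi)-f_{t,i}(x,\boldsymbol\xi')|\Big\|_\infty,
$$

where $f_{t,i}$ is the $i$th component of $f_t$. Both numbers are symmetric in the two processes. Under (C1)–(C3), uniform continuity on compact sets shows that they tend to zero with $\|\boldsymbol\zeta'-\boldsymbol\zeta\|_\infty$.

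## 4 Convergence

The proof requires a single lemma, which moves policies between compatible problems.

**Lemma 4.1.** *Assume (C1)–(C3), and let $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ be compatible. If $\boldsymbol x$ is feasible in $\mathcal P(r)$, then $\boldsymbol x':=\mathrm E(\boldsymbol x|\mathcal F')$ is feasible in $\mathcal P'(r+\beta)$, and $\mathrm E(c(\boldsymbol x',\boldsymbol\eta'))\le\mathrm E(c(\boldsymbol x,\boldsymbol\eta))+\alpha$.*

*Proof.* By (3.1a), $\boldsymbol x'\in X(\mathbb F')$. Fix a component $g=f_{t,i}$ and an event $A\in\mathcal F'^{\,t}$. Applying (3.1b) to the process whose only nonzero entry is $1_A$, in position $(t,i)$, shows that $\boldsymbol p:=\mathrm E(1_A|\mathcal F)$ is $\mathcal F^t$-measurable. Hence

$$
\begin{aligned}
\mathrm E\big(1_A\,g(\boldsymbol x',\boldsymbol\xi')\big)
&\le\mathrm E\big(1_A\,g(\boldsymbol x,\boldsymbol\xi')\big)\\
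&\le\mathrm E\big(1_A\,g(\boldsymbol x,\boldsymbol\xi)\big)+\beta P(A)\\
&=\mathrm E\big(\boldsymbol p\,\mathrm E(g(\boldsymbol x,\boldsymbol\xi)|\mathcal F^t)\big)+\beta P(A)\\
&\le(r+\beta)P(A).
\end{aligned}\tag{4.1}
$$

The first line is (2.1) with $\mathcal G=\mathcal F'$, and the second uses the definition of $\beta$. For the third, condition first on $\mathcal F$, with respect to which $g(\boldsymbol x,\boldsymbol\xi)$ is measurable, and then on $\mathcal F^t$. The last line holds because $\boldsymbol x$ is feasible, $\boldsymbol p\ge0$, and $\mathrm E(\boldsymbol p)=P(A)$.

As $A\in\mathcal F'^{\,t}$ was arbitrary, $\mathrm E(g(\boldsymbol x',\boldsymbol\xi')|\mathcal F'^{\,t})\le r+\beta$. Finally, (2.1) and the definition of $\alpha$ give

$$
\mathrm E\big(c(\boldsymbol x',\boldsymbol\eta')\big)\le\mathrm E\big(c(\boldsymbol x,\boldsymbol\eta')\big)\le\mathrm E\big(c(\boldsymbol x,\boldsymbol\eta)\big)+\alpha.\qquad\square
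$$

Part (ii) of the following theorem contains [7, Theorem 6.6].

**Theorem 4.2.** *Assume (C1)–(C4), and set $K:=\big(\mathrm E(c(\boldsymbol x_{\mathrm s},\boldsymbol\eta))-\inf\mathcal P\big)/\varepsilon$.*

*(i) If $\boldsymbol\zeta'$ is compatible with $\boldsymbol\zeta$ and $\beta\le\varepsilon$, then*

$$
|\inf\mathcal P'-\inf\mathcal P|\le\alpha+K\beta.
$$

*(ii) If each $\boldsymbol\zeta_J$ is compatible with $\boldsymbol\zeta$ and $\|\boldsymbol\zeta_J-\boldsymbol\zeta\|_\infty\to0$, then $\inf\mathcal P_J\to\inf\mathcal P$. In particular, (3.3) implies*

$$
\inf\mathcal P^u_J\to\inf\mathcal P\qquad\text{and}\qquad\inf\mathcal P^l_J\to\inf\mathcal P.
$$

*Proof.* Apply Lemma 4.1 from $\mathcal P'(0)$ to $\mathcal P(\beta)$ and from $\mathcal P(-\beta)$ to $\mathcal P'(0)$. Taking infima yields

$$
\varphi(\beta)-\alpha\;\le\;\inf\mathcal P'\;\le\;\varphi(-\beta)+\alpha.\tag{4.2}
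$$

The function $\varphi$ is convex, because the cost is convex in $\boldsymbol x$ and the constraints define a convex set of pairs $(\boldsymbol x,r)$. It is finite on $[-\varepsilon,\infty)$, because $\boldsymbol x_{\mathrm s}$ is feasible there and $c$ is bounded. For $0\le\beta\le\varepsilon$, convexity therefore gives

$$
\varphi(0)-\varphi(\beta)\;\le\;\varphi(-\beta)-\varphi(0)\;\le\;\frac{\beta}{\varepsilon}\big(\varphi(-\varepsilon)-\varphi(0)\big)\;\le\;K\beta.
$$

Together with (4.2), this proves (i). Assertion (ii) follows since $\alpha_J\to0$ and $\beta_J\to0$. $\square$

The proof uses convexity only in the decisions. It needs neither (3.2) nor any curvature in $\eta$ or $\xi$. These properties serve to determine the sign of the error, as the next section shows. The constant $K$ is the primal counterpart of the multiplier bound in [7, Lemma 6.5].

## 5 Error Estimates and Lower Bounds

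Nothing in this section is needed for Theorem 4.2. We first recover the bounding property and the feasible policy of [7, Theorems 4.2 and 5.1] by a small change in (4.1).

**Proposition 5.1.** *Assume (C1)–(C3) and $\boldsymbol\zeta^l\preceq\boldsymbol\zeta\preceq\boldsymbol\zeta^u$. Then*

$$
\inf\mathcal P^l\le\inf\mathcal P\le\inf\mathcal P^u.
$$

*If $\boldsymbol x^u$ is feasible in $\mathcal P^u$, then $\hat{\boldsymbol x}:=\mathrm E(\boldsymbol x^u|\mathcal F)$ is feasible in $\mathcal P$, and $\mathrm E(c(\hat{\boldsymbol x},\boldsymbol\eta))\le\mathrm E(c(\boldsymbol x^u,\boldsymbol\eta^u))$.*

*Proof.* It suffices to show that Lemma 4.1 holds with $\alpha$ and $\beta$ replaced by $0$ whenever $\boldsymbol\zeta'\preceq\boldsymbol\zeta$. The claims then follow by passing from $\mathcal P$ to $\mathcal P^l$ and from $\mathcal P^u$ to $\mathcal P$.

By (3.2), $(\boldsymbol x',\boldsymbol\xi')=\mathrm E((\boldsymbol x,\boldsymbol\xi)|\mathcal F')$. Joint convexity of $g$ thus allows us to replace the first two lines of (4.1) by

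$$
\mathrm E\big(1_A\,g(\boldsymbol x',\boldsymbol\xi')\big)\le\mathrm E\big(1_A\,g(\boldsymbol x,\boldsymbol\xi)\big).
$$

For the cost, use (2.1) first in the decision and then for the convex function $-c(x,\cdot)$:

$$
\mathrm E\big(c(\boldsymbol x',\boldsymbol\eta')\big)\le\mathrm E\big(c(\boldsymbol x,\boldsymbol\eta')\big)\le\mathrm E\big(c(\boldsymbol x,\mathrm E(\boldsymbol\eta'|\mathcal F))\big)=\mathrm E\big(c(\boldsymbol x,\boldsymbol\eta)\big).\qquad\square
$$

Suppose that (C4) holds as well and that $\boldsymbol x^u$ solves $\mathcal P^u$. If $\beta^u\le\varepsilon$, then Theorem 4.2 shows that the cost of $\hat{\boldsymbol x}$ exceeds $\inf\mathcal P$ by at most $\alpha^u+K\beta^u$. If $c$ and the $f_t$ are Lipschitz in the data, uniformly in $x$, this error is of order $\|\boldsymbol\zeta^u-\boldsymbol\zeta\|_\infty$.

The estimate (4.2) was derived without (C4). This has the following consequence.

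**Proposition 5.2.** *Assume only (C1)–(C3). If $\boldsymbol\zeta^l_J\preceq\boldsymbol\zeta$ for all $J$ and $\|\boldsymbol\zeta^l_J-\boldsymbol\zeta\|_\infty\to0$, then $\inf\mathcal P^l_J\to\inf\mathcal P$ in $(-\infty,+\infty]$.*

*Proof.* By (4.2) and the proof of Proposition 5.1,

$$
\varphi(\beta^l_J)-\alpha^l_J\le\inf\mathcal P^l_J\le\varphi(0).
$$

Since $\varphi$ is nonincreasing, the limit $a:=\lim_{r\downarrow0}\varphi(r)$ exists and satisfies $a\le\varphi(0)$. It remains to prove $\varphi(0)\le a$, and we may assume that $a$ is finite.

Let $S_n$ be the set of policies that are feasible in $\mathcal P(1/n)$ and cost at most $a+1/n$. These sets are nonempty, nested, convex, and bounded in the Hilbert space of square-integrable adapted processes. They are also closed, as one sees by passing to an almost surely convergent subsequence and using bounded convergence. Hence they are weakly compact and have a common element. This element is feasible in $\mathcal P$ and costs at most $a$. $\square$

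## 6 Example

Let $T=2$, let $\boldsymbol\eta$ and $\boldsymbol\xi_1$ be deterministic, and let $\boldsymbol\xi_2$ be uniformly distributed on $[0,1]$. Choose

$$
X=[0,2]\times\{0\},\qquad c=x_1,\qquad f_1=-1,\qquad f_2=\xi_2-x_1.
$$

The decision $\boldsymbol x_1$ is a constant that must dominate $\boldsymbol\xi_2$, so $\inf\mathcal P=1$. Condition (C4) holds with $\boldsymbol x_{\mathrm s}=(2,0)$ and $\varepsilon=1$, which gives $K=1$.

We use the classical Jensen and Edmundson–Madansky discretizations. Divide $[0,1]$ into $J$ equal intervals, and let $\boldsymbol\xi^l_{J,2}$ be the midpoint of the interval containing $\boldsymbol\xi_2$. Let $\boldsymbol\xi^u_{J,2}$ be one of its endpoints, drawn at random with conditional mean $\boldsymbol\xi_2$. The deterministic data are left unchanged. All first-stage $\sigma$-algebras are trivial, so compatibility is automatic, and (3.3) holds.

Here $\alpha^l_J=0$, $\beta^l_J=1/(2J)$, and $\inf\mathcal P^l_J=1-1/(2J)$. The bound of Theorem 4.2(i) is therefore attained for every $J$.

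Now replace $f_1$ by $\xi_2^2-\tfrac13$. Since $\mathrm E(\boldsymbol\xi_2^2)=\tfrac13$, the feasible set of $\mathcal P$ is unchanged. Conditions (C1)–(C3) still hold, but (C4) fails. The lower bounds keep their values, whereas

$$
\mathrm E\big((\boldsymbol\xi^u_{J,2})^2\big)=\tfrac13+\mathrm E\big((\boldsymbol\xi^u_{J,2}-\boldsymbol\xi_2)^2\big)>\tfrac13.
$$

Every $\mathcal P^u_J$ is thus infeasible although $\inf\mathcal P=1$. Hence Proposition 5.2 has no analogue for the upper bounds.

## 7 Conclusions

Under (C1)–(C3), passing to a compatible data process changes the optimal value no more than a uniform shift of the constraints does, apart from a uniform error in the cost. Kuhn's convergence theorem then reduces to the behavior of a convex function of one variable near an interior point of its domain. The same comparison gives an explicit error bound and shows that strict feasibility matters only for the upper bounds.

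The argument relies on uniform approximation of the data, because the constraints must hold almost surely. Like the theorem it proves, it takes the approximating processes as given. For their construction we refer to [6].
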